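# Allocation Schemes under Imperfect Correlation: Can a Compromise Beat Both Holistic and Segmented?

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee that scores applicants on several attributes must divide the scoring among its members. It can keep each applicant's file with one evaluator (**holistic** allocation), spread each file as widely as possible (**segmented** allocation), or do anything in between. We ask which feature of an allocation determines its accuracy when some evaluators are biased. We use the model of Wang et al. (2022), in which power-law attributes are joined by a Gaussian copula with correlation $\sigma$. For every $0<\sigma<1$, we show that in a large pool the error difference between equal-workload allocations is governed by one number: how many pairs of attributes of the same applicant go to different evaluators. The dependence is asymptotically linear, with an explicit slope. Unless this slope vanishes, every optimal allocation is exactly holistic or exactly segmented. The previously analyzed case $\sigma=1$ is singular. There a compromise can beat both extremes, and the known advantage of segmentation for power-law parameters $1/3\le\delta<0.58$ is reversed at every $0<\sigma<1$.

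## 1 Introduction

Hiring and admissions committees rarely have time for every member to read every file. The work has to be divided, and the division decides how the bias of one evaluator reaches the final ranking. An evaluator who holds whole files can do great harm to a few applicants. One who holds a piece of many files does a little harm to many.

Wang et al. (2022) formalize this choice as a partition of an applicant-by-attribute matrix. Their theorem treats two evaluators and two attributes with identical values. Suppose that half of the applicants are disadvantaged, and that a biased evaluator gives them zero on every attribute. The theorem shows that segmented allocation beats holistic allocation in large pools when the power-law parameter satisfies $\delta<\log_2 3-1\approx0.58$. They study imperfectly correlated attributes by simulation, and leave open which point between the two schemes is best.

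There are exponentially many ways to divide the matrix, and most do not consist of rectangles. We therefore ask: *what does the error depend on, as a function of an arbitrary allocation?*

For any number of attributes and evaluators, and any correlation strictly between zero and one, the answer in a large pool is the number of **split pairs**. A split pair consists of two attributes of one applicant that go to different evaluators. To leading order, each split pair changes the error by the same amount, wherever it occurs. Our estimate is fine enough to detect the exchange of two cells of the matrix. It therefore describes the exact optimizers, and shows that they lie at an end of the spectrum.

Our work draws on two lines of research. The model of multiplicative bias with power-law qualities is due to Kleinberg and Raghavan (2018), and its extension to allocations to Wang et al. (2022). In extreme value theory, top-1 accuracy is a *concurrence probability*, whose first-order limit is studied by Dombry, Ribatet and Stoev (2018). Here that limit is the same for all allocations, so we need the next term.

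Second-order tail expansions for dependent heavy-tailed sums are given by Kortschak (2012) and Yang and Zhang (2024), and Gaussian-copula joint tails by Das and Fasen-Hartmann (2023). The two regimes in our Lemma 5 are of the kind found in that literature. Liu (2026) uses inclusion–exclusion over coordinates to reduce the tail of a sum to pair terms at tail index one, conditionally on boundary hypotheses in the Gaussian case. We use the same decomposition. These expansions concern one random vector crossing a threshold, whereas ours concerns $n$ competing applicants and holds uniformly over allocations.

## 2 Theoretical Background

Two expectations are natural in light of the existing theorem.

**Hedging across evaluators.** Giving a file several readers protects it from being lost entirely to one biased evaluator. Giving it very many readers makes some loss almost certain. This suggests an optimum in between.

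**Hypothesis 1 (studied in Sections 4.1 and 4.3).** *An intermediate allocation can be more accurate than both holistic and segmented allocation.*

**Identical attributes as a proxy.** Identical attributes are a convenient stand-in for strongly correlated ones.

**Hypothesis 2 (studied in Section 4.2).** *The scheme that is better for identical attributes remains better when the correlation is high.*

There is a reason to doubt both. Gaussian variables with correlation below one are asymptotically independent in their extremes (Sibuya 1960). The best applicant in a large pool therefore typically has one outstanding attribute, and that attribute has one reader under every allocation. Allocations differ only through rarer events in which further attributes matter. We show that one further attribute accounts for the leading effect.

## 3 Modeling Framework

**Notation.** There are $n$ applicants, $d\ge2$ attributes and $m\ge2$ evaluators, where $m$ divides $n$. An *allocation* is a map $A:[n]\times[d]\to[m]$ that gives each evaluator $nd/m$ cells. Its number of split pairs is
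$$N(A)=\#\{(i,j,j'): j<j',\ A(i,j)\ne A(i,j')\}.$$
We write $\operatorname{dist}(A,A')$ for the number of cells on which two allocations differ.

An allocation is *holistic* if $N(A)=0$. It is *segmented* if, for each applicant, the numbers of that applicant's cells held by any two evaluators differ by at most one. The two extreme schemes of Wang et al. are of these types.

**Data generation.** Put $a=1+\delta$, where $\delta>0$. Independently for each applicant, draw standard normals $Z_1,\dots,Z_d$, jointly Gaussian with all correlations equal to $\sigma$. The attribute values are $X_j=\bar\Phi(Z_j)^{-1/a}$, where $\bar\Phi$ is the standard normal tail. Thus $\mathbb P(X_j>x)=x^{-a}$ for $x\ge1$.

**Bias.** A uniformly random set of $\lfloor\alpha n\rfloor$ applicants is disadvantaged. Each evaluator is independently biased with probability $\gamma$. These choices are independent of each other and of the values, and the allocation is fixed without seeing any of them.

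A cell is *discounted*, meaning multiplied by $\beta\in[0,1)$, if its applicant is disadvantaged and its evaluator is biased. Other cells are reported exactly. In the terminology of Wang et al., all attributes are protected. We take $\alpha,\gamma\in(0,1)$.

**Metric.** The error $e(A)$ is the probability that the applicant with the largest reported total is not the one with the largest true total. Both are almost surely unique. We let $n\to\infty$ with $d,\delta,\sigma,\alpha,\beta,\gamma$ fixed. The number $m$ may vary with $n$, so bounded workloads are included.

## 4 Methods and Results

### 4.1 The error of an arbitrary allocation

**Formulation.** Let $0<\sigma<1$. Define an exponent $\kappa\in(0,1/a)$ and a probability distribution $\pi$ on $[0,1]$ as follows.

| Regime | $\kappa$ | $\pi$ |
|---|---|---|
| $\delta<\sigma$ | $\dfrac{1-\sigma}{1+\sigma}$ | $\mathrm{Beta}\left(\dfrac{\sigma-\delta}{1+\sigma},\dfrac{\sigma-\delta}{1+\sigma}\right)$ |
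| $\delta\ge\sigma$ | $\dfrac1{1+\delta}-\dfrac{\sigma^2}{\delta+\sigma^2}$ | uniform on $\{0,1\}$ |

Put $p=a(1+\kappa)>1$. For $q\in[0,1)$, which will be the fraction of discounted cells, let $D_q=1-q+q\beta^a$ and
$$\psi_q(v)=v^p\left[(1-q+qv^a)^{-1-\kappa}-q\beta^aD_q^{-2-\kappa}\right],\qquad 0\le v\le1.$$
Define
$$\Lambda(q)=\int\frac{\psi_q(\beta+(1-\beta)w)+\psi_q(1-(1-\beta)w)-\psi_q(\beta)-\psi_q(1)}{w(1-w)}\,\pi(dw).\tag{1}$$
At $w\in\{0,1\}$, the integrand takes its limiting value. In particular, $\Lambda(q)=(1-\beta)(\psi_q'(\beta)-\psi_q'(1))$ when $\delta\ge\sigma$. Finally, set
$$C_m=\alpha\gamma(1-\gamma)\,\mathbb E\,\Lambda\!\left(\frac{\alpha(1+K')}{m}\right),\qquad K'\sim\mathrm{Bin}(m-2,\gamma),$$
$$\eta_n=\Gamma(2+\kappa)\,\mathbb E\left[\frac{X_1X_2}{(X_1+X_2)^2};\ X_1+X_2>(nd)^{1/a}\right].$$

**Theoretical results.** Each split pair adds about $C_m\eta_n$ to the accuracy.

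**Theorem 1.** *Let $0<\sigma<1$. The following hold, with all limits uniform over $m$ and over allocations.*

*(a) All allocations have the same error to first order. With $q=\alpha K/m$ and $K\sim\mathrm{Bin}(m,\gamma)$,*
$$e(A)=\mathbb E\,\frac{q(1-q)(1-\beta^a)}{D_q}+o(1).$$

*(b) We have $\eta_n=n^{-1-\kappa+o(1)}$, and any two allocations satisfy*
$$e(A)-e(A')=-C_m\eta_n\big(N(A)-N(A')\big)+o(\eta_n)\operatorname{dist}(A,A').\tag{2}$$

*(c) Fix $\varepsilon>0$ and let $n$ be sufficiently large. If $C_m\le-\varepsilon$, the allocations of minimum error are exactly the holistic ones. If $C_m\ge\varepsilon$, every allocation of minimum error is segmented.*

*(d) Fix all parameters except $\alpha$. For each $m$, we have $C_m\neq0$ for all but finitely many $\alpha$. The same holds for $\lim_{m\to\infty}C_m=\alpha\gamma(1-\gamma)\Lambda(\alpha\gamma)$.*

Appendix A contains the proof. Apart from the exceptions in part (d), Hypothesis 1 is false in large pools. The gap between the two extremes is then $n^{-\kappa+o(1)}$, and its sign does not depend on the number of attributes. The gap can close very slowly: for $\sigma=0.9$ and $\delta\le0.9$, we have $\kappa=1/19$.

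### 4.2 Which extreme is optimal

Formula (1) gives the sign of $C_m$ for any parameters. Several cases have a simple form.

**Corollary 2.** *Let $0<\sigma<1$, fix $m$ and the other parameters, and let $n$ be sufficiently large.*

*(a) Let $\beta=0$. Holistic allocation is optimal if $\delta\ge\sigma$, or if*
$$2(1+\delta)(1-\alpha+\alpha/m)\ge1+\sigma.$$

*(b) Let $\beta=0$. If $(\delta,\sigma)$ is close enough to $(0,1)$, every optimal allocation is segmented.*

*(c) For any $\beta$, holistic allocation is optimal if $\alpha$ is small enough.*

*(d) Let $m=2$ and $\alpha=1/2$, and let $\beta$ be close enough to $1$. Every optimal allocation is segmented if*
$$\delta(2\delta-1)<3\sigma^2(\delta+2),$$
*and holistic if the reverse strict inequality holds.*

Appendix B contains the proof.

**Effect of correlation ($\sigma$).** Take $m=d=2$, $\alpha=1/2$ and $\beta=0$, as in Theorem 1(b) of Wang et al. By Corollary 2(a), holistic allocation is optimal whenever $3\delta\ge2\sigma-1$. This covers every $\delta$ when $\sigma\le1/2$, and every $\sigma\in(0,1)$ when $\delta\ge1/3$.

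For $1/3\le\delta<\log_23-1$, segmentation therefore wins at $\sigma=1$ and loses in large pools at every $\sigma\in(0,1)$. Hypothesis 2 fails on this whole range.

**Effect of bias factor ($\beta$).** Keep $m=2$ and $\alpha=1/2$, and set $\sigma=1/2$. Under extreme bias, holistic allocation is optimal for every $\delta$. Under mild bias, segmented allocation is optimal for $\delta<(7+\sqrt{241})/16\approx1.41$. The direction of this effect agrees with the simulations of Wang et al.

**Effect of fraction of disadvantaged applicants ($\alpha$).** When the disadvantaged group is small, $\psi_q$ is close to the convex function $v^p$. Convexity favors a gamble between a full discount and no discount over a certain partial discount, and hence favors holistic allocation.

### 4.3 Identical attributes

The assumption $\sigma<1$ cannot be dropped. Let $d=m$. For each divisor $l$ of $m$, define $A_l$ by forming $m/l$ panels of $l$ evaluators. Each panel receives $nl/m$ applicants, and each member scores $d/l$ of their attributes. Then $A_1$ is holistic and $A_m$ is segmented.

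**Proposition 3.** *Let $\sigma=1$, $\beta=0$, $d=m$ and $\delta>0$. For every divisor $k$ of $m$, there are $\alpha,\gamma\in(0,1)$ such that*
$$\liminf_{n\to\infty}\big(e(A_l)-e(A_k)\big)>0\quad\text{for every other divisor } l \text{ of } m.$$

Appendix C contains the proof. With identical attributes, Hypothesis 1 is thus true, and every panel size is the best one for some parameters.

## 5 Discussion

For large pools in this model, the choice among exponentially many allocations reduces to the sign of one explicit number. The results also show that identical attributes can be a misleading proxy for highly correlated ones. Several questions remain.

- We give no explicit pool size beyond which Theorem 1(c) holds. The reversal in Section 4.2 requires larger pools as $\sigma\to1$, and it need not be visible at the size $n=20$ simulated by Wang et al.
- We do not treat $\sigma\le0$. Our proof uses $\sigma>0$ to control near-ties between the leading applicants.
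- If only some attributes are protected, equal workloads no longer imply equal numbers of protected cells. That case is not covered.
- We study bias alone. Calibration and efficiency may still give reasons to choose an intermediate allocation.

# Appendices

## A Proof of Theorem 1

We first estimate the tails of one applicant's attributes. We then compute the effect of adding one applicant to a pool, and finally the effect of exchanging two cells.

Put $t=(nd)^{1/a}$ and $\tau=1/\log n$. Rescale the values to $V_j=X_j/t$, so that $\mathbb P(V_j>v)=v^{-a}/(nd)$ for $v\ge\tau$. A *row* with factors $b_j\in\{\beta,1\}$ has true total $\sum_jV_j$ and reported total $\sum_jb_jV_j$.

Let $V_{(1)}\ge V_{(2)}\ge\cdots$ be the ordered values, with $V_{(3)}=0$ if $d=2$. Write $M=V_{(1)}=V_{j^*}$ and $U=\sum_jV_j-M\le dV_{(2)}$.

A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. We write $x\lesssim y$ if $x$ is at most $n^{o(1)}y$ plus a negligible quantity. All such estimates depend only on the fixed parameters.

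We use two standard facts about a function $h$ that is regularly varying with index $r$ (Bingham, Goldie and Teugels 1987, Section 1.5).

- *Potter's bound.* For each $\epsilon>0$ and all sufficiently large $x,y$, we have $h(y)/h(x)\le2\max\{(y/x)^{r+\epsilon},(y/x)^{r-\epsilon}\}$.
- *Karamata's theorem.* If $r<-1$, then $\int_t^\infty h\sim th(t)/(-r-1)$.

### A.1 Tail estimates for one applicant

Define $\ell(\theta)=(1-\theta_+^2)_+/a$ and
$$J(\theta_1,\theta_2)=\theta_1^2+\frac{(\theta_2-\sigma\theta_1)^2}{1-\sigma^2}+\ell(\theta_2),\qquad\theta_1\ge\max(1,\theta_2).$$
On this region, $J$ is strictly increasing in $\theta_1$. Also, $J(\theta,\theta)=2\theta^2/(1+\sigma)$ is increasing for $\theta\ge1$. The function $J(1,\cdot)$ is decreasing on $(-\infty,0]$ and is a strictly convex quadratic on $[0,1]$. Minimizing that quadratic shows that $J$ has the unique minimizer $(1,\theta^*)$, where
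$$\theta^*=\min\left\{1,\frac{a\sigma}{\delta+\sigma^2}\right\}>\sigma,\qquad J(1,\theta^*)=1+\kappa.\tag{3}$$
Note that $a\sigma/(\delta+\sigma^2)\le1$ exactly when $\delta\ge\sigma$.

**Lemma 4.** *For some $c>0$,*
$$\mathbb E[V_{(2)}\wedge1;\ M>\tau]\lesssim n^{-1-\kappa},\tag{4}$$
$$\mathbb E[V_{(2)}\wedge n^{-\kappa};\ M>\tau]=O(n^{-1-\kappa-c}),\tag{5}$$
$$\mathbb E[(V_{(2)}\wedge1)(V_{(3)}\wedge1);\ M>\tau]=O(n^{-1-\kappa-c}).\tag{6}$$

*Proof.* By exchangeability, at the cost of a constant factor we may restrict to $V_1\ge V_2\ge\cdots$. Write $Z_j=\theta_j\sqrt{2\log n}$. Outside an event of probability $O(n^{-4})$, all $|\theta_j|\le2$. On this box, $V_j\wedge1=n^{-\ell(\theta_j)+o(1)}$ uniformly, and $V_1>\tau$ implies $\theta_1\ge1-o(1)$.

Integrate against the Gaussian density of the first two or three coordinates. Each expectation is at most $n^{-J_{\min}+o(1)}+O(n^{-4})$, where $J_{\min}$ is the minimum of a continuous exponent over the part of the box with $\theta_1\ge\max(1,\theta_2)$. The three exponents are
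$$J,\qquad J+(\kappa-\ell(\theta_2))_+,\qquad J+\ell(\theta_3)+\frac1{\nu}\left(\theta_3-\frac{\sigma(\theta_1+\theta_2)}{1+\sigma}\right)^2,$$
where $\nu=\operatorname{Var}(Z_3\mid Z_1,Z_2)>0$.

The first has minimum $1+\kappa$. For the other two, by compactness it suffices to show that the added terms are positive when $(\theta_1,\theta_2)=(1,\theta^*)$. For the second, (3) gives $\kappa-\ell(\theta^*)=(\theta^*-\sigma)^2/(1-\sigma^2)>0$. For the third, the square vanishes only at $\theta_3=\sigma(1+\theta^*)/(1+\sigma)<1$, where $\ell(\theta_3)>0$. ∎

Let $f$ be the density of $(X_1,X_2)$. For $s>2$, define $h(s)$ and a probability measure $\pi_s$ on $[0,1]$ by
$$h(s)\,\pi_s(dw)=w(1-w)\,s\,f(sw,s(1-w))\,dw.$$
Thus $\eta_n=\Gamma(2+\kappa)\int_t^\infty h$.

**Lemma 5.** *The function $h$ is regularly varying with index $-1-p$, and $\pi_s\to\pi$ weakly as $s\to\infty$. In particular, $\eta_n=n^{-1-\kappa+o(1)}$.*

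*Proof.* Define $z(x)$ by $\bar\Phi(z(x))=x^{-a}$. Mills' ratio gives $z(x)^2\sim2a\log x$ and $z(cx)^2-z(x)^2\to2a\log c$, locally uniformly in $c>0$. With $z_i=z(x_i)$, we have $f(x_1,x_2)=a^2(x_1x_2)^{-a-1}\chi(z_1,z_2)$, where
$$\chi(z_1,z_2)=\chi(z_2,z_1)=\frac1{\sqrt{1-\sigma^2}}\exp\left(\frac{z_2^2}2-\frac{(z_2-\sigma z_1)^2}{2(1-\sigma^2)}\right).\tag{7}$$
Rearranging gives
$$f(x_1,x_2)=g(x_1)g(x_2)\exp\left(-\frac{\sigma(z_1-z_2)^2}{2(1-\sigma^2)}\right),\qquad g(x)\propto x^{-a-1}\exp\left(\frac{\sigma z(x)^2}{2(1+\sigma)}\right).$$
The function $g$ is regularly varying with index $-1-\rho$, where $\rho=a/(1+\sigma)$. Hence, locally uniformly in $w\in(0,1)$,
$$\frac{w(1-w)f(sw,s(1-w))}{g(s)^2}\longrightarrow(w(1-w))^{-\rho}.\tag{8}$$

By symmetry,
$$h(s)=2\int_1^{s/2}u_s(x)\,dx,\qquad u_s(x)=\frac xs\left(1-\frac xs\right)f(s-x,x).$$
Fix a large $x_0$. By (7) with its arguments exchanged, $\chi(z_1,z_2)$ is bounded for $z_2\le z(x_0)$ and large $z_1$. So the range $x\le x_0$ contributes $O(s^{-a-2})$ to $h(s)$. This is polynomially smaller than $s^{-1-p}$, because $a\kappa<1$.

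*Case $\delta<\sigma$.* Here $\rho<1$ and $p=2\rho$. When both coordinates exceed $x_0$, Potter's bound dominates the left side of (8) by a constant times $(w(1-w))^{-\rho-\epsilon}$, which is integrable for small $\epsilon$. Dominated convergence gives $\pi_s\to\mathrm{Beta}(1-\rho,1-\rho)=\pi$, and shows that $h(s)/(sg(s)^2)$ tends to a positive constant.

*Case $\delta\ge\sigma$.* Now the limit in (8) is not integrable. By Fatou's lemma, $h(s)/(sg(s)^2)\to\infty$. Thus $\pi_s$ gives vanishing mass to each compact subset of $(0,1)$, and by symmetry $\pi_s\to\pi$.

It remains to prove regular variation. For $x=s^{\theta^2}\in[x_0,s/2]$ with $\theta\ge0$, formula (7) gives
$$xu_s(x)=s^{-1-aJ(1,\theta)+o(1)}$$
uniformly. By (3), $h(s)=s^{-1-p+o(1)}$, and the integral concentrates where $z(x)/z(s)$ is near $\theta^*$.

Fix $c>0$. If $\epsilon_s\to0$ slowly enough, the set
$$B_s=\{x\le\epsilon_ss:\ |z(x)/z(s)-\theta^*|\le\epsilon_s\}$$
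therefore carries a fraction $1-o(1)$ of the integrals for both $h(s)$ and $h(cs)$. On $B_s$ we have $z(cs-x)-z(s-x)=(a\log c+o(1))/z(s)$. Also, $\partial_1\log\chi=\sigma(z_2-\sigma z_1)/(1-\sigma^2)$. So, uniformly on $B_s$,
$$\frac{u_{cs}(x)}{u_s(x)}\longrightarrow c^{-a-2+a\sigma(\theta^*-\sigma)/(1-\sigma^2)}=c^{-a-2+a\sigma^2/(\delta+\sigma^2)}=c^{-1-p}.$$
Hence $h(cs)/h(s)\to c^{-1-p}$.

In both cases, the estimate for $\eta_n$ follows from Karamata's theorem. ∎

**Lemma 6.** *Let a threshold $L\ge\tau$ and an interval $I$ be functions of $V_2,\dots,V_d$. Then*
$$\mathbb P(V_1\in I,\ V_1>L)\lesssim\mathbb E[\,|I|\wedge1;\ V_1>L].\tag{9}$$
*For a deterministic interval $I$, each of $\sum_jV_j$, $\sum_jb_jV_j$, $M$ and $b_{j^*}M$ lies in $I\cap(d\tau,\infty)$ with probability $\lesssim|I|/n$.*

*Proof.* The event that some $|Z_j|>\log n$ is negligible. Condition on $Z_2,\dots,Z_d\in[-\log n,\log n]$. Then $Z_1$ is normal with fixed positive variance and mean $O(\log n)$, so its hazard rate on $[0,\log n]$ is $O(\log n)$.

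When $V_1\ge\tau$, we have $Z_1\ge0$, and $dV_1/dZ_1$ is at least a constant times $\tau$. So at values $v>L$ corresponding to $Z_1\le\log n$, the conditional density of $V_1$ is at most $O(\log^2n)\,\mathbb P(V_1>L\mid V_2,\dots,V_d)$. This proves (9), using the trivial bound when $|I|>1$.

If one of the four quantities exceeds $d\tau$, some $V_j>\tau$ enters it with coefficient $1$, or with coefficient $\beta>0$. Given the other coordinates, $V_j$ must then lie in an interval of length $O(|I|)$. Apply (9) with $L=\tau$ and sum over $j$. ∎

### A.2 Adding one applicant to a pool

A *background* consists of $n-2$ independent rows with deterministic factors, of which at most $\alpha n$ rows contain a discounted cell. Let $q\in[0,\alpha]$ be its number of discounted cells divided by $nd$. The estimates in this subsection are uniform over backgrounds.

Let $\mathcal E$ be the event that at least two background rows with no discounted cell have $M>d\tau$. The number of such rows is binomial with mean at least a constant times $(\log n)^a$. Since $a>1$, the complement of $\mathcal E$ is negligible. On $\mathcal E$, applicants with true total at most $d\tau$ do not affect the outcome.

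For $0\le\beta s\le y\le s$, add an applicant with deterministic true total $s$ and reported total $y$. Let $P_n(s,y)$ be the probability of a correct selection in the enlarged pool. In particular, $P_n(0,0)$ is the accuracy of the background alone. Define
$$\Psi_q(s,y)=e^{-(1-q)y^{-a}-qs^{-a}}-(1-q)e^{-s^{-a}}-\frac{q\beta^a}{D_q}e^{-D_qy^{-a}},$$
extended continuously to $y=0$.

Both $1-q$ and $D_q$ are at least $1-\alpha$. Hence $\Psi_q$ is smooth on $0\le y\le s$. For every $r$, this function and each of its partial derivatives are $O(1\wedge s^r)$, uniformly in $q$.

**Lemma 7.** *We have $P_n(0,0)=1-q+q\beta^a/D_q+o(1)$. Moreover, the remainder $R=P_n-P_n(0,0)-\Psi_q$ satisfies:*

1. *$|R(s,y)|$ is negligible for $s\le d\tau$;*
2. *$|R(s,y)-R(s',y')|\lesssim|s-s'|+|y-y'|$;*
3. *$|R(s,y)|\lesssim n^{-\kappa}$.*

*Proof.* Item 1 follows from the property of $\mathcal E$ and the formula for $\Psi_q$.

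For item 2, move the added applicant from $(s,y)$ to $(s',y')$. On $\mathcal E$, the outcome changes only if a background true total above $d\tau$ lies between $s$ and $s'$, or a background reported total above $d\tau$ lies between $y$ and $y'$. Apply Lemma 6 and a union bound, and use that $\Psi_q$ is Lipschitz.

We prove the remaining claims in three steps.

*Keeping only the largest attribute.* Replace the totals of the background rows by $(M,b_{j^*}M)$, one row at a time. At a given step, let $s^\circ$ and $y^\circ$ be the largest true and reported totals of all the other applicants. On $\mathcal E$, both exceed $d\tau$. The outcome then changes only if $M>\tau$ and
$$s^\circ\in[M,M+U]\quad\text{or}\quad y^\circ\in[b_{j^*}M,\ b_{j^*}M+U].$$

Suppose first that the total falling in this interval belongs to a background row. Given the row being replaced, this has probability $\lesssim U\wedge1$, by Lemma 6 and a union bound.

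Otherwise it belongs to the added applicant. Then $M\in[s-U,s]$, or $b_{j^*}M\in[y-U,y]$ with $y>d\tau$. For each possible value $j$ of $j^*$, apply (9) to $V_j$, with $L$ the maximum of $\tau$ and the other coordinates. This handles every case except the second event with $b_j=0$. That event forces $U>\tau$, so its indicator is at most $(U\wedge1)/\tau$.

By (4), each replacement therefore changes the accuracy by $\lesssim\mathbb E[U\wedge1;\,M>\tau]\lesssim n^{-1-\kappa}$. The total change is $\lesssim n^{-\kappa}$.

*Poisson approximation.* Represent each row with $M>\tau$ by the point $M$, marked by $b_{j^*}$. For one row, the mean measure of points with mark $b$ is $\sum_{j:b_j=b}\mathbb P(V_j\in dv,\ j^*=j)$. Dropping the condition $j^*=j$ changes the mean measure on $(\tau,\infty)$ by total mass at most $d\,\mathbb P(V_{(2)}>\tau)\lesssim n^{-1-\kappa}$, again by (4).

A single point that is present with probability $r$ is within total variation $r^2$ of a Poisson process with the same mean measure (Le Cam 1960). Two Poisson processes can be coupled to differ with probability at most the total variation norm of the difference of their mean measures.

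Up to error $\lesssim n^{-\kappa}+n^{-1}$, we may therefore replace the background by two independent Poisson processes on $(\tau,\infty)$. The undiscounted points have intensity $(1-q)av^{-a-1}$, and the discounted points have intensity $qav^{-a-1}$. Extending both processes to $(0,\infty)$ has negligible effect.

*Accuracy in the Poisson model.* A correct selection occurs in three disjoint ways.

- The added applicant is best and is selected. This requires no undiscounted point above $y$ and no discounted point above $s$. The probability is $e^{-(1-q)y^{-a}-qs^{-a}}$.
- An undiscounted point is best, in which case it is selected. The probability is $(1-q)(1-e^{-s^{-a}})$.
- A discounted point $v$ is best and is selected. This is impossible if $\beta=0$. Otherwise it requires $v>y/\beta$, no discounted point above $v$, and no undiscounted point above $\beta v$. The probability is
$$\int_{y/\beta}^\infty qav^{-a-1}e^{-(q+(1-q)\beta^{-a})v^{-a}}dv=\frac{q\beta^a}{D_q}\left(1-e^{-D_qy^{-a}}\right).$$

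The sum is $1-q+q\beta^a/D_q+\Psi_q(s,y)$. Applying this at $(s,y)$ and at $(0,0)$ proves the remaining claims. ∎

Now add a random row with $k$ discounted cells to the background, and let $F(k)$ be the resulting accuracy. By exchangeability, it does not matter which $k$ cells are discounted.

**Lemma 8.** *There are numbers $c_0,c_1$, depending on the background, such that for $0\le k\le d$,*
$$F(k)=c_0+c_1k+\tfrac12\eta_n\Lambda(q)\,k(d-k)+o(\eta_n).$$

*Proof.* We have $F(k)=P_n(0,0)+\mathbb E(R+\Psi_q)(\sum_jV_j,\sum_jb_jV_j)$.

*The remainder is affine.* Consider
$$R\Big(\sum_jV_j,\sum_jb_jV_j\Big)-\sum_jR(V_j,b_jV_j).\tag{10}$$
If $M\le\tau$, this is negligible by item 1 of Lemma 7. If $M>\tau$, items 2 and 3 show that the first term differs from $R(M,b_{j^*}M)$ by $\lesssim U\wedge n^{-\kappa}$. A term with $j\ne j^*$ is negligible unless $V_j>\tau$. In that case its absolute value is $\lesssim n^{-\kappa}=U\wedge n^{-\kappa}$.

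By (5) and Lemma 5, the expectation of (10) is $o(\eta_n)$. The expectation of $\sum_jR(V_j,b_jV_j)$ is affine in $k$.

*Only pairs interact.* Put $\phi(v)=\Psi_q(\sum_jv_j,\sum_jb_jv_j)$. For $T\subseteq[d]$, let $v_T$ be $v$ with the coordinates outside $T$ set to zero. Since $\phi(0)=0$, inclusion–exclusion gives
$$\phi=\sum_{T\ne\emptyset}\Delta_T\phi,\qquad\Delta_T\phi(v)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\phi(v_{T'}).$$
Integrate the mixed derivative in those coordinates of $T$ that are at most one, and use the triangle inequality in the others. This shows that $|\Delta_T\phi(v)|=O(\prod_{j\in T}(v_j\wedge1))$. Also, $\Delta_T\phi(V)$ is negligible when $M\le\tau$. By (6), the sets with $|T|\ge3$ contribute $o(\eta_n)$ in expectation. The singletons contribute an affine function of $k$.

Let $I_{bb'}=I_{b'b}$ be the expected contribution of a pair with factors $b,b'$. The pairs contribute
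$$\binom k2I_{\beta\beta}+k(d-k)I_{\beta1}+\binom{d-k}2I_{11}.$$
This equals an affine function of $k$ plus $\frac12k(d-k)(2I_{\beta1}-I_{\beta\beta}-I_{11})$.

*The pair interaction.* In $2I_{\beta1}-I_{\beta\beta}-I_{11}$, the one-variable terms cancel. What remains is $\mathbb E\,G(V_1+V_2,\ V_1/(V_1+V_2))$, where
$$G(s,w)=\Psi_q\big(s,s(\beta+(1-\beta)w)\big)+\Psi_q\big(s,s(1-(1-\beta)w)\big)-\Psi_q(s,\beta s)-\Psi_q(s,s).$$
The function $G$ vanishes at $w=0$ and $w=1$. So $H=G/(w(1-w))$ extends to $w\in[0,1]$ and is jointly continuous in $(q,s,w)$. The derivative bounds on $\Psi_q$ give $|H|=O(s\wedge s^r)$ for every $r\ge1$.

By Lemma 5 and Karamata's theorem,
$$\frac{\mathbb EG}{\int_t^\infty h}=\int_{2/t}^\infty\frac{th(ts)}{\int_t^\infty h}\int H(s,w)\,\pi_{ts}(dw)\,ds=\int_0^\infty ps^{-p-1}\int H(s,w)\,\pi(dw)\,ds+o(1).$$
To justify the limit, note that the range $ts\le x_0$ contributes negligibly to $\mathbb EG$. On the remaining range, Potter's bound supplies an integrable majorant, because $p>1$. The argument applies along any convergent sequence of values of $q$, so it is uniform on $[0,\alpha]$.

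Finally, $\int_0^\infty ps^{-p-1}e^{-cs^{-a}}ds=\Gamma(2+\kappa)c^{-1-\kappa}$ for $c>0$. Therefore
$$\int_0^\infty ps^{-p-1}\Psi_q(s,vs)\,ds=\Gamma(2+\kappa)\big(\psi_q(v)-(1-q)\big).$$
Fubini's theorem, with continuity in $w$ at the endpoints, gives $\mathbb EG=\eta_n(\Lambda(q)+o(1))$. ∎

### A.3 Proof of Theorem 1(a) and (b)

Single out two applicants, labeled $1$ and $2$. Let $B$ be the set of biased evaluators, and put $K=|B|$. Let $\xi_i$ indicate that applicant $i$ is disadvantaged, and put $\omega=(\xi_3,\dots,\xi_n)$. Given $(B,\omega)$, the other rows form a background.

Biased evaluators hold a fraction $K/m$ of all cells. Thus, given $B$, the background fraction $q$ has mean $\alpha K/m+O(1/n)$. Its variance is $O(1/n)$, because the $\xi_i$ are negatively correlated. Hence
$$q-\alpha K/m\to0\quad\text{in probability, uniformly in } m,\ A\text{ and }B.\tag{11}$$
With probability $1-o(1)$, neither of the two rows has $M>\tau$. Part (a) now follows from (11) and the value of $P_n(0,0)$ in Lemma 7.

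**Exchanging two cells.** Exchanging the evaluators of two cells in the same row changes neither $e$ nor $N$. So suppose that the cells lie in rows $1$ and $2$. Let $k_i$ and $k_i'$ be the numbers of cells of row $i$ held by biased evaluators before and after the exchange. Then $k_1+k_2=k_1'+k_2'$.

For $T\subseteq\{1,2\}$, let $Y_T$ indicate a correct selection in the pool formed by the background and the rows in $T$. On $\mathcal E$, we have $Y_{\{1,2\}}=Y_{\{1\}}+Y_{\{2\}}-Y_\emptyset$ unless both rows have $M>\tau$. The exception has probability $n^{-2+o(1)}=o(\eta_n)$. Given $B$ and all the labels, the exchange therefore changes the accuracy by
$$\sum_{i=1}^2\xi_i\big(F(k_i')-F(k_i)\big)+o(\eta_n).$$

The function $F$ depends only on $(B,\omega)$, and $\mathbb E[\xi_1\mid B,\omega]=\mathbb E[\xi_2\mid B,\omega]$. We may thus replace $\xi_2$ by $\xi_1$ when taking expectations. The affine part of Lemma 8 then cancels exactly. By (11) and the continuity of $\Lambda$ on $[0,\alpha]$, the expected change in accuracy is
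$$\frac{\alpha\eta_n}2\,\mathbb E\left[\Lambda(\alpha K/m)\sum_{i=1}^2\big(k_i'(d-k_i')-k_i(d-k_i)\big)\right]+o(\eta_n).$$

The product $k_i(d-k_i)$ counts the pairs of cells in row $i$ of which exactly one has a biased evaluator. An unsplit pair is never counted. A split pair is counted with probability $2\gamma(1-\gamma)$, and on that event $K$ is distributed as $1+K'$. So the exchange changes the accuracy by
$$C_m\eta_n\,\Delta N+o(\eta_n),\tag{12}$$
where $\Delta N$ is the change in the number of split pairs.

**Connecting two allocations.** Suppose that $A$ and $A'$ differ at a cell that $A'$ gives to evaluator $r$. Since workloads are equal, $A$ gives $r$ some cell that $A'$ does not. Exchanging these two cells in $A$ reduces the distance to $A'$. Thus at most $\operatorname{dist}(A,A')$ exchanges turn $A$ into $A'$. Summing (12) proves (2).

### A.4 Proof of Theorem 1(c) and (d)

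**Negative slope.** Let $C_m\le-\varepsilon$, and suppose that $A$ is not holistic. At most $N(A)$ rows contain a split pair. Each evaluator's load on these rows is a multiple of $d$, because $m$ divides $n$ and all other rows are assigned whole.

We can therefore reassign these rows whole, obtaining a holistic $A'$ with $\operatorname{dist}(A,A')\le dN(A)$. By (2),
$$e(A)-e(A')\ge(\varepsilon-o(1))\,\eta_nN(A)>0.$$
All holistic allocations have the same error by symmetry, so they are exactly the minimizers.

**Positive slope.** Let $C_m\ge\varepsilon$, and suppose that $A$ is not segmented. Let $n_{ir}$ be the number of cells of row $i$ held by evaluator $r$. There are $i,r,r'$ with $n_{ir}\ge n_{ir'}+2$. Equal workloads give another row $i'$ with $n_{i'r'}\ge n_{i'r}+1$.

Exchange a cell of $r$ in row $i$ with a cell of $r'$ in row $i'$. Then
$$\Delta N=(n_{ir}-1-n_{ir'})+(n_{i'r'}-1-n_{i'r})\ge1.$$
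By (12), the error strictly decreases. This proves part (c).

**Zeros of the slope.** For complex $|q|<1$ and $v\in[0,1]$, the real part of $1-q+qv^a$ is at least $1-|q|$. So $\psi_q(v)$ and $\psi_q'(v)$ are holomorphic in $q$ and locally bounded, uniformly in $v$. The integrand of (1) is bounded by $4\sup_v|\psi_q'(v)|$. Hence $\Lambda$ is holomorphic on the unit disc.

The function $\psi_0(v)=v^p$ is strictly convex, so $\Lambda(0)<0$. Since $1+K'\le m-1$, the function $C_m/\alpha$ is holomorphic in $\alpha$ on a disc containing $[0,1]$, and it is nonzero at $0$. It therefore has finitely many zeros in $[0,1]$. The same argument applies to $\Lambda(\alpha\gamma)$. The formula for $\lim_m C_m$ follows from the law of large numbers. ∎

## B Proof of Corollary 2

By Theorem 1(c), it suffices to find the sign of $\Lambda(q)$ at $q=\alpha j/m$ for $1\le j\le m-1$.

**Part (a).** For $\beta=0$, we have $\psi_q(v)=v^p(1-q+qv^a)^{-1-\kappa}$. If $\delta\ge\sigma$, then $\Lambda(q)=-\psi_q'(1)=-p(1-q)<0$.

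If $\delta<\sigma$, then $p=2(1+\delta)/(1+\sigma)$, and the stated condition gives $p(1-q)\ge1$. For $0<v<1$, the weighted AM–GM inequality gives $1-q+qv^a>v^{aq}$. Therefore $\psi_q(v)<v^{p(1-q)}\le v$, and the numerator $\psi_q(w)+\psi_q(1-w)-1$ in (1) is negative on $(0,1)$.

**Part (b).** As $(\delta,\sigma)\to(0,1)$, the measure $\pi$ tends to $\mathrm{Beta}(\frac12,\frac12)$ in total variation. Also, $\psi_q(v)\to v/(1-q+qv)$, which exceeds $v$ on $(0,1)$. The derivatives $\psi_q'$ stay uniformly bounded, and hence so do the integrands in (1). Thus $\Lambda(q)$ has a positive limit.

**Part (c).** The function $\Lambda$ is continuous, and $\Lambda(0)<0$.

**Part (d).** Only $q=1/4$ occurs. By the remainder formula for linear interpolation, the integrand in (1) equals $-(1-\beta)^2\psi_q''(v)$ for some $v\in[\beta,1]$. As $\beta\to1$, it follows that
$$\frac{\Lambda(q)}{(1-\beta)^2}\longrightarrow-p\left[(p+a)(1-q)^2-(a+1)(1-q)-q(p-1)\right]=\frac p{16}(8+3a-5p).$$
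If $\delta\ge\sigma$, substitution gives
$$8+3a-5p=\frac{3\sigma^2(\delta+2)-\delta(2\delta-1)}{\delta+\sigma^2}.$$
If $\delta<\sigma$, then $p<2$ and the limit is positive. The stated inequality also holds in this case, because $\delta(2\delta-1)<2\sigma^2$. ∎

## C Proof of Proposition 3

If all evaluators are biased, all allocations give the same scores. The probability that at least two are unbiased is $O((1-\gamma)^2)$, uniformly in $n$. It remains to consider exactly one unbiased evaluator.

Under $A_l$, a disadvantaged applicant in that evaluator's panel keeps a fraction $1/l$ of the true total. All other disadvantaged applicants receive zero. If the best applicant is advantaged, the selection is correct under every allocation.

Let $x_{\rm d}$ and $x_{\rm a}$ be the largest values in the disadvantaged and advantaged groups. A disadvantaged applicant is correctly selected exactly when the holder of $x_{\rm d}$ is in the unbiased evaluator's panel and $x_{\rm d}>lx_{\rm a}$. The first event has probability $l/m$, independently of $(x_{\rm d},x_{\rm a})$.

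The variables $nx_{\rm d}^{-a}$ and $nx_{\rm a}^{-a}$ converge in distribution to independent exponentials with rates $\alpha$ and $1-\alpha$. So the probability that a disadvantaged applicant is correctly selected tends to $\alpha Q(l)/m$, where
$$Q(l)=\frac l{\alpha+(1-\alpha)l^a}.$$
On $(0,\infty)$, the function $Q$ has its unique maximum where $l^a=\alpha/((1-\alpha)\delta)$. Choose $\alpha$ with $\alpha/(1-\alpha)=\delta k^a$. Then $Q(k)>Q(l)$ for every $l\ne k$, and
$$e(A_l)-e(A_k)=\alpha\gamma^{m-1}(1-\gamma)\big(Q(k)-Q(l)+o(1)\big)+O\big((1-\gamma)^2\big).$$
Fixing $\gamma$ close enough to one and letting $n\to\infty$ proves the claim. ∎
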